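# Entanglement-assisted multi-party computation of a generalized inner product: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ be an odd prime, and let $n$ players hold vectors in $\mathbb F_n^m$ that are promised to form an arithmetic progression. Meng and Ramamoorthy proved that, with shared entanglement, $(n-1)\log n$ classical bits let player 1 compute the generalized inner product without error. We prove this theorem from one congruence and one geometric sum, using a single GHZ state in place of $m$. The congruence also gives a classical protocol with $n\log n$ bits. We then show, without a computer, that zero-error classical protocols cost strictly more than the quantum protocol in two cases: when $n=3$ and $m\ge3$, and when $n$ is any odd prime and $m$ is sufficiently large in terms of $n$. The first case was previously established by integer programming.

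## I. Introduction

We study a computation in which players $2,\dots,n$ each send one classical message to player 1, who must output a function of all the inputs without error. The question is how much communication is saved when the players share entanglement.

**Background:** Communication complexity originates with Yao [1]. Cleve and Buhrman [2] showed that entanglement reduces it for a three-party binary inner product with a promise. Meng and Ramamoorthy [3] extended that problem to $n$ players over $\mathbb F_n$, for odd primes $n$. Their main theorem is a quantum protocol with $(n-1)\log n$ bits. It uses one entangled state per coordinate and a family of phase gates with a special gate for the symbol $0$. Its analysis takes two lemmas and three state calculations. They also give a classical protocol with $(n-1)^2\log n^2$ bits, by a separate counting argument. For $n=3$ and $m\ge 3$ they certify a strict separation by solving integer linear programs, and they leave an analytical proof open.

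**Related Work:** Our proof reduces the inner product to a modular sum. In the binary case, such a reduction modulo 4 appears in [2] and [4, Sec. 2.3]. The classical protocol of [3] also uses an additive statistic modulo $n^2$, with different weights, but the quantum protocol there does not use it. Our measurement is Boyer's strategy for modular-sum games [5], which extends the qubit strategies of Mermin [6] and of Buhrman, van Dam, Høyer and Tapp [7]. The simplification comes from writing field elements as integers centered at zero. This makes the reduction immediate and lets one round of Boyer's strategy handle all coordinates.

**Main Contributions:**

- We give a short, self-contained proof of the main theorem of [3], for all odd primes $n$ and all $m$ (Lemma 1 and Theorem 1).
- In the same range, we lower the classical upper bound to $n\log n$ bits (Theorem 2).
- We prove the strict separation by hand for $n=3$, $m\ge3$ (Theorem 3), and for each odd prime $n$ when $m$ is sufficiently large (Theorem 4).

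Section II states the problem and the congruence, and Section III completes the proof of the main theorem. Sections IV and V treat classical protocols. The appendices are needed only for Section V.

## II. Problem Formulation

### A. Classical/Quantum Communication Scenarios

Player 1 is called Alice. Each player $p\ge2$ sends her one of $l_p$ labels, at a total cost of $\sum_{p\ge2}\log l_p$ bits. Logarithms are binary. A quantum protocol may use an entangled state prepared before the inputs arrive. Classical protocols may be taken to be deterministic, since the coins of a zero-error protocol can be fixed.

### B. Generalized Inner Product Function with a Promise

Throughout, $n$ is an odd prime. Player $p$ holds $x^p\in\mathbb F_n^m$. The promise is that, for some $a,b\in\mathbb F_n^m$,
$$x^p=a+(p-1)b,\qquad p=1,\dots,n.$$
Alice must output
$$GIP=\sum_{i=1}^m\prod_{p=1}^n x_i^p\in\mathbb F_n.$$

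Write the entries of a vector $x$ as integers between $-\frac{n-1}2$ and $\frac{n-1}2$, and let $t(x)\in\mathbb Z$ be their sum.

**Lemma 1.** *Under the promise,*
$$\sum_{p=1}^n t(x^p)\equiv n\cdot GIP\pmod{n^2}.$$

*Proof.* Both sides are sums over coordinates, so take $m=1$. If $b=0$, everyone holds $a$. The sum is then $n\,t(a)$, and the product is $a^n=a$. If $b\neq0$, every field element is held exactly once, so the sum and the product are both $0$. ∎

## III. Proposed Quantum Protocol

### A. Entanglement Resource and Unitary Transforms Used

Put $\zeta=e^{2\pi\mathrm i/n^2}$ and $\omega=\zeta^n$. Each player holds one qudit of the GHZ state
$$|\Phi\rangle=\frac1{\sqrt n}\sum_{k=0}^{n-1}|k\cdots k\rangle.$$
For an integer $t$, let $U_t$ be the phase gate $|k\rangle\mapsto\zeta^{kt}|k\rangle$ followed by the inverse Fourier transform:
$$U_t|k\rangle=\frac1{\sqrt n}\sum_{s=0}^{n-1}\zeta^{kt}\omega^{-ks}|s\rangle .$$

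### B. The Quantum Protocol

**Theorem 1.** *For every odd prime $n$ and every $m$, there is a zero-error quantum protocol for $GIP$ under the promise that uses $(n-1)\log n$ bits and one copy of $|\Phi\rangle$.*

> **Algorithm 1.** Each player $p$ applies $U_{t(x^p)}$ to her qudit and measures it in the computational basis, obtaining $s_p\in\mathbb F_n$. Players $2,\dots,n$ send their outcomes to Alice, who outputs $s_1+\dots+s_n$.

*Proof.* There are $n-1$ messages of $\log n$ bits each. By Lemma 1, the outcome $(s_1,\dots,s_n)$ has amplitude
$$n^{-\frac{n+1}2}\sum_{k=0}^{n-1}\zeta^{k\sum_pt(x^p)}\,\omega^{-k\sum_ps_p}
=n^{-\frac{n+1}2}\sum_{k=0}^{n-1}\omega^{k(GIP-\sum_ps_p)}.$$
This geometric sum vanishes unless $\sum_ps_p=GIP$. ∎

## IV. Proposed Classical Protocol

**Theorem 2.** *For every odd prime $n$ and every $m$, there is a zero-error classical protocol for $GIP$ under the promise that uses $n\log n$ bits.*

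As in [7, Sec. 2.1], the promise makes most low digits redundant.

*Proof.* Write $t(x^p)\equiv nq_p+r_p\pmod{n^2}$ with $0\le q_p,r_p<n$. Each player $p\ge2$ sends $q_p$, and player 2 also sends $r_2$. The promise gives $r_p\equiv r_1+(p-1)(r_2-r_1)\pmod n$. So Alice knows every $t(x^p)$ modulo $n^2$, and Lemma 1 gives her $GIP$. ∎

## V. Classical Communication Complexity Lower Bound

Padding with zeros turns a protocol for length $m$ into one for any shorter length. Lower bounds therefore persist as $m$ grows.

### A. Three Players

**Theorem 3.** *For $n=3$ and $m\ge3$, every zero-error classical protocol for $GIP$ under the promise costs at least $\log10>2\log3$ bits.*

This is the bound obtained numerically in [3]. The condition on $m$ is necessary: for $m\le2$, player 2 can send her whole vector, which determines all the inputs.

Call players 2 and 3 Bob and Carol. The promise reads $x^1+x^2+x^3=0$. A *pair* of a player consists of distinct vectors $y\to y'$ that receive the same label from that player. Its *step* is $y'-y$, and its *jump* is $t(y')-t(y)$ modulo 9.

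**Lemma 2.** *If a pair of Bob and a pair of Carol have the same step, they have the same jump.*

*Proof.* Let the pairs be $y\to y'$ and $z\to z'$. The inputs $(y,z')$ and $(y',z)$ give Alice the same vector and the same labels. By Lemma 1, $t(y)+t(z')\equiv t(y')+t(z)\pmod9$. ∎

Appendix A deduces Theorem 3 from this rule by a case analysis in $\mathbb F_3^3$.

### B. Any Odd Prime Number of Players

**Theorem 4.** *For every odd prime $n$ there is an $m_0$ such that, for $m\ge m_0$, every zero-error classical protocol for $GIP$ under the promise costs more than $(n-1)\log n$ bits.*

We do not estimate $m_0$. The proof uses the following lemma, which is proved in Appendix B.

**Lemma 3.** *For every player $p$ and positive integer $r$, there is an $M$ with the following property. If each player $q\neq p$ colors $\mathbb F_n^M$ with $r$ colors, then there are promised inputs $w_u$ ($u\in\mathbb F_n$) of length $M$ with $GIP(w_u)=u$, such that for each $q\ne p$ the color of her share of $w_u$ does not depend on $u$.*

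*Proof of Theorem 4.* Suppose the theorem fails. Only finitely many tuples $(l_2,\dots,l_n)$ satisfy $\prod l_p\le n^{n-1}$, so one such tuple suffices for every $m$.

For $S\subseteq\{2,\dots,n\}$, let $G_S$ be the problem in which each $p\in S$ also holds an arbitrary $u_p\in\mathbb F_n$, and Alice must output $GIP+\sum_{p\in S}u_p$. We show by induction on $S$ that the same tuple suffices for $G_S$ at every length. The step is a standard product argument from Ramsey theory.

To add a player $p$ to $S$, fix $m$. Each player has at most $r$ possible strategies at length $m$, for some finite $r$; Alice's strategy is her decoder. Take $M$ from Lemma 3 and a protocol for $G_S$ at length $m+M$. Let each $q\ne p$ color $v\in\mathbb F_n^M$ by the strategy she obtains on fixing her last $M$ entries to $v$. Lemma 3 gives paddings $w_u$ that all induce the same strategy for each $q\neq p$. These players follow those strategies, while $p$ appends her share of $w_{u_p}$ to her vector. This simulates the longer protocol on the input padded by $w_{u_p}$, and so adds $u_p$ to the output.

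Now take $S=\{2,\dots,n\}$ and $m=1$. Changing $u_p$ alone changes the answer, so for each $x^p$ the label of player $p$ is injective in $u_p$. Since $\prod l_p\le n^{n-1}$, all these maps are bijections. Let $\phi_p(x)$ be the value of $u_p$ for which player $p$, holding $x$, sends her first label. Let $D(a)$ be Alice's output when she holds $a$ and everyone sends the first label. Then, for all $a,b\in\mathbb F_n$,
$$\prod_{p=1}^n\bigl(a+(p-1)b\bigr)+\sum_{p=2}^n\phi_p\bigl(a+(p-1)b\bigr)=D(a).$$
Summing over $b$ gives $a+\sum_{p\ge2}\sum_x\phi_p(x)=0$ for every $a\in\mathbb F_n$, which is impossible. ∎

## Appendix A: Proof of Theorem 3

Take $m=3$ and rename the digits $-1,0,1$ as $0,1,2$. Steps are unchanged, and jumps become differences of the digit sum $T$. A *direction* is a nonzero vector up to sign. A *class* is the set of points that receive a given label from a player.

A player *misses* a direction $d$ if none of the player's pairs has step $d$. A player *clashes* at $d$ if two such pairs have different jumps. By Lemma 2, **if one player clashes at $d$, the other misses $d$.**

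A *slice* is a plane with one coordinate fixed. Table I lists the diagonal jumps in a slice, with the fixed coordinate omitted. Along an axis, $0\to1$ and $1\to2$ have jump $1$, while $2\to0$ has jump $-2$.

**Table I. Diagonal jumps in a slice.**

| Step | Jump | Possible pairs |
|---|---|---|
| 11 | 2 | 00→11, 11→22, 01→12, 10→21 |
| 11 | −1 | 12→20, 20→01, 21→02, 02→10 |
| 11 | −4 | 22→00 |
| 12 | 0 | 02→11, 11→20, 20→02, 01→10, 12→21 |
| 12 | 3 | 00→12, 10→22 |
| 12 | −3 | 21→00, 22→01 |

Call a line *flat* if the three jumps around it are equal. A monochromatic line that is not flat causes a clash. The jumps around a line sum to $0$ modulo 9, and each is congruent to $d_1+d_2+d_3$ modulo 3. So flat lines occur only in the four directions of
$$P=\{d:d_1+d_2+d_3=0\}.$$
Each of these directions has exactly three flat lines:

- For $120$ they are $\{02k,11k,20k\}$ with $k=0,1,2$. The directions $102$ and $012$ are symmetric.
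- For $111$ they are the line through $000$, with jump 3, and the lines through $012$ and $021$, with jump 0. The other six lines have digit sums $1,4,4$ or $2,5,2$.

Suppose $l_2l_3\le9$, and by symmetry $l_2\le l_3$.

### A. Bob has at most two labels

With one label, Bob clashes everywhere, so Carol needs 27 labels.

With two labels, Bob has a pair on every line, so he clashes at $111$. In direction $112$, the lines through $002$, $000$ and $010$ have jump sets $\{1,7\}$, $\{1,4\}$ and $\{4,7\}$. These have no common element, so he clashes at $112$, and likewise at $121$ and $211$. Hence any two points in a class $C$ of Carol agree in some coordinate. Bob misses no direction, so Carol never clashes, and $C$ contains no axis-parallel line.

Suppose $|C|\ge7$, and project onto the first two coordinates. Points of $C$ above cells that differ in both coordinates have the same height. Some line of cells with step $11$ carries at least three points of $C$, not all above one cell. These points have a common height, so they occupy all three cells. Every other cell differs in both coordinates from one of those three. Thus $C$ lies in one slice, where seven points include a full row. This is a contradiction, so $|C|\le6$ and $l_3\ge5$.

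### B. Both players have three labels

Call a line *rainbow* if its three labels are distinct. Claims 1 and 2 apply to either player; we prove them for Bob.

**Claim 1.** *Neither player misses two directions.*

*Proof.* Suppose Bob misses two directions, spanning a subspace $H$. Three noncollinear points determine three directions, so his classes split each coset of $H$ into three parallel lines. Only two directions remain for these lines, so two cosets use the same direction $u$. Among their six lines, some line $\ell$ is not flat. Let $\ell+e$ be the line with the same label in the other coset.

Bob has pairs in all four directions of $K=\langle u,e\rangle$, and he clashes at $u$. If he clashed at neither $e$ nor $e+u$, then
$$T(y+e+u)-T(y)\quad\text{and}\quad T(y+u+e)-T(y+u)$$
would both be constant modulo 9 for $y\in\ell$. Subtracting would show that $\ell$ is flat. The same holds with $e+u$ or $e+2u$ in place of $e$, so Bob clashes in at least three directions of $K$.

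Carol misses those three. With three labels, she must be constant on all nine lines in the fourth direction. She therefore clashes in a direction that Bob does not miss, a contradiction. ∎

**Claim 2.** *Neither player misses any direction.*

*Proof.* Suppose Bob misses $d$. Of the four two-dimensional subspaces containing $d$, call those in which he never clashes *good*. By Claim 1 he clashes in at most one direction, so at least three are good.

Consider a coset of a good subspace $K$. Its three lines in direction $d$ are rainbow. So Bob's classes in it are graphs of three polynomials $\mathbb F_3\to\mathbb F_3$ of degree at most two, with sum zero. If no class is a line, the leading coefficients are nonzero and hence equal. The differences are then affine and nowhere zero, hence constant. Thus the classes are the translates along $d$ of one noncollinear triple.

In that case, let $y\to y+e$ be a side of the triple. Its three translates have the same jump. Adding these jumps gives
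$$3\sum_ie_i\equiv3\sum_{i:\,d_i=0}e_i\pmod9.$$
The sides span $K$, so $K$ equals $K_d:=\{e:\sum_{i:\,d_i\ne0}e_i=0\}$. Consequently, *every coset of a good $K\neq K_d$ contains a monochromatic line.* That line is flat, so its direction lies in $P$ and differs from $d$.

If $d\in P$, only $K_d$ and $P$ can be good, a contradiction. So $d\notin P$. Then $d\notin K_d$, and the four subspaces meet $P$ in its four directions. For each good subspace, the three flat lines in the corresponding direction are monochromatic and lie in distinct cosets. This is impossible for $111$, whose flat lines have different jumps. It therefore holds for $120$, $102$ and $012$.

The lines $\{02k,11k,20k\}$ lie in distinct cosets of $\langle d,120\rangle$ only if $d_1+d_2\neq0$. Likewise $d_1+d_3\ne0$ and $d_2+d_3\ne0$. Up to sign and order of coordinates, this leaves $d=110$.

The nine monochromatic flat lines connect each of the sets $T=2$, $T=3$ and $T=4$, which have sizes $6,7,6$. Every class has nine points, so these sets have three different labels. Since $\{000,110,220\}$ is rainbow, $000$ has the label of $T=3$. Then $\{000,120,210\}$ is monochromatic and not flat. This is a clash in a good subspace. ∎

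By Claim 2, Bob never clashes. The next claim therefore completes the proof.

**Claim 3.** *Every labeling of $\mathbb F_3^3$ with at most three labels clashes somewhere.*

*Proof.* Suppose there is no clash, and write $y\sim y'$ for equal labels. Call an axis *long* if some pair along it has jump $-2$. No pair along a long axis has jump $1$.

*(i) In every slice, $00\not\sim22$.* Otherwise, Table I excludes every other pair with step $11$ in the slice. The classes there have sizes $4,3,2$, which gives ten unordered pairs. Rows and columns contribute at most six, so at least three have direction $12$. By Table I their jump is $0$, so $12\not\sim00$ and $01\not\sim22$. As $\{01,12,20\}$ is rainbow, $20\sim00\sim22$. Both axes are therefore long, and $11$ differs in label from $01$ and $12$. This forces $11\sim20\sim00$, a contradiction.

*(ii) No axis is long.* Take a slice whose first axis is long, so that $1j\not\sim0j$ and $1j\not\sim2j$ for all $j$. Suppose $10$ and $12$ have different labels $A$ and $B$, and let $C$ be the third label. Then $00$ and $20$ have labels in $\{B,C\}$, while $02$ and $22$ have labels in $\{A,C\}$.

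By (i), $00\sim12$ or $10\sim22$, so step $12$ has jump $3$. In particular $02\not\sim20$. Hence $12\sim20$ or $02\sim10$, so step $11$ has jump $-1$. Table I now forces label $C$ on $01$ and $21$, and then $A$ on $22$ and $B$ on $00$. But $11$ must differ in label from $01$, $22$ and $00$, which is impossible. Thus $10\sim12$, and the second axis is long too.

So if one axis is long, all are, and $10\sim12$ and $01\sim21$ in every slice. By (i), $11\not\sim00$ or $11\not\sim22$. The first forces $01\sim10$, and the second forces $12\sim21$. Either way, $01,10,12,21$ share a label in every slice. This gives $100\sim010\sim012\sim122$, contradicting (i) in the slice $y_1=1$.

*(iii) Conclusion.* By (i) and (ii), in every slice the points $00,20,22$ have three different labels, as do $00,02,22$. Hence $02\sim20$ in every slice. In the cube, both $000$ and $222$ differ in label from $200$ and $220$, which differ from each other. So $000\sim222$, and step $111$ has jump $3$.

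The line $\{012,120,201\}$ has jump $0$, so it is rainbow. After a cyclic shift of coordinates, $000\sim012$. The pairs $000\to012$ and $020\to002$ have the same step, but jumps $3$ and $0$. This is a clash. ∎

## Appendix B: Proof of Lemma 3

We use the cube inequality of Babai, Nisan and Szegedy [8], in its complex-valued form (see, e.g., [9]). Let $h_1,\dots,h_k$ be independent random variables on finite sets, with independent copies $h'_1,\dots,h'_k$. Let $\psi,f_1,\dots,f_k$ be complex functions of $h$, where $|f_q|\le1$ and $f_q$ does not depend on $h_q$. Then
$$\Bigl|\mathbb E\,\psi\prod_qf_q\Bigr|^{2^k}\le\mathbb E\prod_{\epsilon\in\{0,1\}^k}\mathcal C^{|\epsilon|}\psi(h^\epsilon).\tag{1}$$
Here $\mathcal C$ is complex conjugation, and $h^\epsilon$ replaces $h_q$ by $h_q'$ when $\epsilon_q=1$. The inequality follows from $k$ applications of Cauchy–Schwarz, the $q$-th of which removes $f_q$ and duplicates $h_q$.

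Put $k=n-1\ge2$ and $c=(3-n)/2$. Choose independent uniform $h_q\in\{0,1\}^M$ for the players $q\ne p$, and define, over $\mathbb F_n$,
$$x^s=c\mathbf 1+\sum_{q\ne p}\frac{s-q}{p-q}\,h_q,\qquad s=1,\dots,n.$$
This is affine in $s$, so the promise holds. For $q\neq p$, the vector $x^q$ does not depend on $h_q$.

The integer $c+\sum_qh_{q,i}$ represents $x_i^p$. It leaves the centered range only when all the $h_{q,i}$ equal 1, and it then equals $(n+1)/2$. Writing $|h_q|$ for Hamming weight, we get
$$t(x^p)=cM+\sum_q|h_q|-nI,\qquad I=\sum_i\prod_qh_{q,i}.$$

Let $E$ be the event that the players $q\ne p$ see their most likely tuple of colors, so $\Pr[E]\ge r^{-k}$. By Lemma 1, $\omega^{GIP}=\prod_s\zeta^{t(x^s)}$. Hence $1_E\,\omega^{j\,GIP}$ is $\omega^{-jI}$ times factors of modulus at most 1, each of which omits some $h_q$. For $1\le j<n$, inequality (1) gives
$$\bigl|\mathbb E\,1_E\,\omega^{j\,GIP}\bigr|^{2^k}\le\Bigl(\mathbb E\,\omega^{-j\prod_q(h_{q,1}-h'_{q,1})}\Bigr)^M=\Bigl(1-2^{-k}+2^{-k}\cos\tfrac{2\pi j}n\Bigr)^M.$$
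This tends to $0$ as $M\to\infty$, uniformly in the colorings. By Fourier inversion, for every $u\in\mathbb F_n$,
$$\Pr[E\text{ and }GIP=u]=\frac1n\sum_{j=0}^{n-1}\omega^{-ju}\,\mathbb E\,1_E\,\omega^{j\,GIP}\ge\frac{r^{-k}}n-o(1).$$
For large $M$ this is positive, so $E$ contains an input $w_u$ with $GIP(w_u)=u$ for every $u$. ∎
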